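# THE WORST-CASE PRICE OF FINITELY MANY CORRECTIVE ACTIONS FOR LIPSCHITZ STOCHASTIC CONTROL IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic control system is allowed only $N$ corrective actions, each of which fixes the control as a function of time until the next one. We determine, up to absolute constants, the largest possible increase in the optimal cost for diffusions in Hilbert space with controlled drift and noise. The coefficients are bounded, Lipschitz in the state and the action, and 1/2-Hölder in time. The cost is Lipschitz. The answer depends only on $N$ and the covering numbers of the compact action set. For an $m$-dimensional cube it is of order $N^{-1/(m+2)}$. Constant actions at equally spaced times attain this order. In the worst case, neither time-varying programs nor correction times chosen by the system improve it.

The upper bound also holds in Banach spaces of martingale type 2. It extends to partially observed systems with a controlled sensor, a bounded cost and a terminal decision. There it is again sharp when the action set is infinite and $N$ is large.

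## 1. INTRODUCTION

A feedback law in continuous time revises its decision at every instant. A multistage program, like most physical controllers, does so a finite number of times. To use one model in place of the other, one has to know how far apart their optimal values can be.

### A. A Finite Number of Corrective Actions

R. Van Slyke and R. Wets [13] brought stochastic control within the scope of programming under uncertainty by assuming that there are finitely many corrective actions. In their model each stage selects a whole control function, regarded as a point of a Banach space. The stages begin either at prescribed times or at times selected by the system. They considered this assumption to be among the mildest available, but did not estimate its effect.

We estimate it here for nonlinear systems in which the control may also act on the noise. No restriction is placed on the dimension of the state. This matters even for small systems: under partial observation the effective state is a conditional distribution, which is in general infinite-dimensional.

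### B. Earlier Work

For diffusions in $\mathbb R^d$ with Lipschitz data, N. Krylov [6] showed that holding the action constant on $N$ equal intervals costs $O(N^{-1/6})$. E. Jakobsen, A. Picarelli and C. Reisinger [3] improved this to $O(N^{-1/4})$. These are the results closest to ours. They need only continuity in the action, but they mollify a value function in the state variable, and so rely on finite dimension.

X. Tan [11] obtained rates for finite-dimensional path-dependent problems. Rates for mean field problems are given in [9], under linear-convex structure or smoothness of the value functions. Convergence of time discretizations under partial observation is proved in [8]. K. Åström and B. Bernhardsson [1] showed, for first-order systems, that letting the system choose the correction times can be better than sampling periodically.

To our knowledge, the optimal order was not known for general Lipschitz problems with controlled noise, either in infinite dimension or under partial observation.

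### C. The Results

Let $k(\delta)$ be the least number of points in a $\delta$-net of the action set, whose diameter is taken to be 1. Put

$$\Delta(N)=\inf_{0<\delta\le1}\ \max\Big\{\delta,\ \sqrt{k(\delta)/N}\Big\}.$$

We show that, over all problems in Hilbert space with bounded Lipschitz coefficients (1/2-Hölder in time) and Lipschitz cost, the worst-case price of $N$ corrective actions lies between two absolute multiples of $\Delta(N)$. In particular, the order 1/4 fails in Hilbert space for three-dimensional actions, and the order 1/6 fails for five-dimensional ones.

The worst case is taken over all dimensions. We do not claim that $\Delta(N)$ is optimal in a fixed dimension, and we do not treat unbounded operators in the drift.

Section 2 proves the upper bound by storing the noise in one queue for each action. Giving each action its own noise and its own clock goes back to the multiparameter time changes of T. Kurtz [7]. Queues were used in a related way for bandits with delayed feedback in [4].

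Section 3 proves the lower bound. The difficulty is that one program can try many actions within a single stage, in any order, and can be interrupted at will. We overcome it with the tree codes of L. Schulman [10]. Our decoding step is related to the list decoding of such codes in [2]. The balance defining $\Delta(N)$ also occurs, for statistical reasons, in bandit problems on metric spaces [5].

Section 4 treats partial observation and some special cases.

## 2. THE N-STAGE PROBLEM

### A. The Problem

We take as our *standard form*

$$\begin{aligned}&\text{Find}&&v=\inf\,E\,g(X_1)\\&\text{subject to}&&dX_t=b(u_t,t,X_t)\,dt+\sigma(u_t,t,X_t)\,dW_t,\\&&&X_0=0,\qquad u_t\in A,\qquad 0\le t\le 1,\end{aligned}\tag{1}$$

where

- $(A,\rho)$ is a compact metric space of diameter 1.
- $W$ is a Brownian motion in $\mathbb R^p$ for a filtration $(\mathcal F_t)$, and $u$ is progressively measurable. The probability space may be chosen with the control, so randomization is allowed.
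- $X$ takes its values in a separable Banach space $\mathcal X$ of martingale type 2, for instance a Hilbert space or $L^r$ with $2\le r<\infty$.
- The values of $\sigma$ are linear maps $\phi:\mathbb R^p\to\mathcal X$, normed by $\|\phi\|^2=\sum_j|\phi e_j|^2$.
- $b$ and $\sigma$ are bounded by 1 and are 1-Lipschitz for the distance $\rho(a,a')+|t-t'|^{1/2}+|x-x'|$.
- $g$ is 1-Lipschitz.

The bounds 1 are only a normalization. A running cost can be included as an additional coordinate of the state.

The property of $\mathcal X$ that we need is the inequality [12]

$$E\sup_t\Big|\int_0^t\phi_s\,dW_s\Big|^2\le K\,E\int\|\phi_s\|^2ds,\tag{2}$$

where $K$ does not depend on $p$. In every Hilbert space one can take $K=4$. The letter $C$ denotes constants depending only on $K$, and $c$ denotes positive absolute constants. We write $h=1/N$.

**(3) Definition:** A control $u$ is an *$N$-stage control* if there are stopping times $0=\tau_0\le\dots\le\tau_N=1$ such that $u_t=u^r(t)$ on $[\tau_{r-1},\tau_r)$. Here the *program* $u^r:[0,1]\to A$ is jointly measurable for $\mathcal F_{\tau_{r-1}}$ and the Borel sets. It is a *step control* if moreover $\tau_r=rh$ and each program is constant in time.

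Let $v_N$ and $\bar v_N$ be the infima in (1) over $N$-stage controls and over step controls, respectively. Then

$$v\le v_N\le\bar v_N.\tag{4}$$

We shall bound $\bar v_N-v$ from above and $v_N-v$ from below.

### B. Two Readings of the Noise

Let $J$ be a positive integer, and divide time into *slots* of length $\varepsilon=h/J$. A *slot control* takes finitely many values and is constant on each slot. Its value there is a function of the path of $W$ before that slot and of a random variable $U$ independent of $W$.

**(5) Lemma:** For every control $u$ and every $\delta>0$ there is, for some $J$, a slot control with at most $k(\delta)$ values whose cost exceeds that of $u$ by at most $C\delta$.

*Proof:* First replace $u_t$ by a nearest point of a minimal $\delta$-net. By (2) and Gronwall's inequality, this moves $X_1$ by at most $C\delta$ in $L^2$.

Next, use on each slot the point of the net that was used longest on the preceding slot, and a fixed point on the first slot. By Lebesgue's density theorem, these controls converge to the previous one for almost every $(t,\omega)$ as $J\to\infty$. Hence the states converge in $L^2$.

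Finally, generate each action from its conditional law given the earlier actions and noise, by means of an independent uniform variable. The noise on a slot is independent of the actions chosen so far and of the earlier noise. The joint law of control and noise is therefore unchanged. ∎

Fix a slot control $\alpha$ with values $a_1,\dots,a_k$, where $k\le N$. Take an array with $k$ infinite rows, whose entries are independent Brownian paths of duration $\varepsilon$, independent of $U$. Cut each row into *blocks* of $J$ consecutive entries.

*First reading.* In each slot before time 1, compute the action of $\alpha$ from $U$ and the entries already read. If it is $a_i$, read the first unread entry of row $i$. A block is *opened* when its first entry is read. After time 1, finish the opened blocks, and then read further unread entries in a fixed order. Concatenating the entries gives a process $W$.

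Number the blocks opened before time 1 as $0,1,2,\dots$, in order of opening. There are at least $N$ and at most $N+k$ of them, and all are finished by time 2. Let $t_r$ be the time at which block $r$ is opened, and let $u_r$ be the action of its row. If there is no block $N$, put $t_N=1$.

*Second reading.* Read block 0 completely, then block 1, and so on. After the numbered blocks, read further unread entries in a fixed order. Concatenation gives a process $B$. Let $u$ be the control equal to $u_r$ on $[rh,(r+1)h)$, for $r<N$.

**(6) Lemma:** Each of $W$ and $B$ is a Brownian motion independent of $U$. For $r<N$, the action $u_r$, the time $t_r$ and the path of $W$ on $[0,t_r]$ are functions of $U$ and of $B$ on $[0,rh]$. In particular, $u$ is a step control for $B$.

*Proof:* Before opening block $r$, the first reading uses only blocks $0,\dots,r-1$. These blocks and $U$ thus determine its course up to that moment. They also determine whether another block is opened before time 1, and which one. This gives the second assertion.

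It follows that each reading always selects an entry it has not yet read, on the basis of $U$ and of the entries it has read. Conditionally on these, the selected entry has the Wiener law. This gives the first assertion. ∎

In practical terms, the controller runs $\alpha$ on a simulator fed from $k$ queues. When the simulator asks for an action whose queue is empty, the controller applies that action to the real system for a time $h$. The noise observed meanwhile refills the queue. This rule makes no use of $b$, $\sigma$ or $g$.

At time $t_r$, the unread part of blocks $0,\dots,r-1$ has total duration $rh-t_r$. At most one block in each row is unfinished, so

$$0\le rh-t_r\le kh,\qquad r=0,\dots,N.\tag{7}$$

### C. The Upper Bound

**(8) PROPOSITION:** Let $X$ be the state in (1) driven by $(\alpha,W)$, and let $Y$ be the state driven by $(u,B)$. Then

$$\sup_{t\le1}E|X_t-Y_t|^2\le Ck/N.$$

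*Proof:* For $j<N$, let $b_j$ and $\sigma_j$ be the coefficients evaluated at $(u_j,t_j,X_{t_j})$. Let $\nu(s)$ be the number of the block used at time $s$ by the first reading, with $\nu(s)=\infty$ outside the numbered blocks. For $r\le N$, put

$$Z_r=\sum_{j<r}\Big[b_jh+\sigma_j\big(B_{(j+1)h}-B_{jh}\big)\Big]=\int_0^2 1_{\{\nu(s)<r\}}\big(b_{\nu(s)}\,ds+\sigma_{\nu(s)}\,dW_s\big).\tag{9}$$

The two expressions are the same finite sum in two orders. By Lemma (6), the first is an Itô integral in the filtration of $(U,B)$. The second is an Itô integral in the filtration of $(U,W)$. We compare $Z$ with $X$ in the latter filtration, and with $Y$ in the former.

The $t_j$ are stopping times for $(U,W)$. By (7), the part of the integral in (9) after $t_r$ is carried by a set of measure at most $kh$. By (2), its second moment is at most $Ckh$.

For the part before $t_r$, let $t'_j$ be the next opening time in the row of block $j$, or 1 if there is none before time 1. This is also a stopping time. If $s<t_r$ and $\nu(s)=j$, then $j<r$, $\alpha_s=u_j$ and $s\in[t_j,t'_j]$. At such a time, the coefficients of $X$ differ from $b_j,\sigma_j$ by at most

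$$D_j=(t'_j-t_j)^{1/2}+\sup_{t_j\le s\le t'_j}|X_s-X_{t_j}|.$$

By (2), $ED_j^2\le C\,E(t'_j-t_j)$. The intervals $[t_j,t'_j)$ belonging to one row are disjoint, so $\sum_j(t'_j-t_j)\le k$. Each block is read for a total time $h$. Another use of (2) gives

$$E|Z_r-X_{t_r}|^2\le Ckh+Ch\sum_{j<N}ED_j^2\le Ckh.\tag{10}$$

Now let $s\in[jh,(j+1)h)$. By (7), the coefficients of $Y$ at time $s$ differ from $b_j,\sigma_j$ by at most

$$((k+1)h)^{1/2}+|Y_s-Y_{jh}|+|Y_{jh}-X_{t_j}|.$$

Put $d_r=E|Y_{rh}-X_{t_r}|^2$. Applying (2) to $Y_{rh}-Z_r$ in the filtration of $(U,B)$, and using (10), we obtain

$$d_r\le Ckh+Ch\sum_{j<r}d_j .$$

Hence $d_r\le Ckh$ for all $r\le N$.

Finally, let $r=\lfloor t/h\rfloor$. Then $E|Y_t-Y_{rh}|^2\le Ch$. Also $E|X_t-X_{t_r}|^2\le Ckh$, by (2) and (7). ∎

**(11) Corollary:** $\bar v_N-v\le C\Delta(N)$.

*Proof:* Since $k(1)=1$, only values of $\delta$ with $k(\delta)\le N$ are needed in the infimum defining $\Delta(N)$. Apply (5) and (8) to these. ∎

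## 3. THE LOWER BOUND

### A. A Martingale Inequality

We use the existence of tree codes in the following form.

**(12) Lemma (Schulman [10]):** For every $\beta>0$ there is an integer $q$ with the following property. For every $n$ there are maps $F_j:\{\pm1\}^n\to\{1,\dots,q\}$, $j=1,\dots,n$, such that $F_j(s)$ depends only on $s_1,\dots,s_{j-1}$, and

$$\#\{j\in(i,l]:F_j(s)=F_j(s')\}\le\beta(l-i)$$

whenever $s$ and $s'$ first differ in position $i$ and $i<l\le n$.

Here $F_1=1$, and $F_j(s)$ is the label of edge $j-1$ of the path $s$ in a binary tree code of distance $1-\beta$.

Call a pair $(j,f)\in\{1,\dots,n\}\times\{1,\dots,q\}$ a *cell* at position $j$. The cells index the coordinates of $\mathbb R^{nq}$. The *cells of $s$* are the pairs $(j,F_j(s))$. Let $x(s)$ have coordinate $s_j$ in the cell $(j,F_j(s))$ for each $j$, and zero elsewhere. Thus $|x(s)|=\sqrt n$.

With $n$ stages, a controller can put unit variance into one cell at a time and let the resulting sign select the next cell. Its final state then has inner product of order $n$ with some $x(s)$. The next proposition limits what can be done with a small fraction of that number of stages.

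**(13) PROPOSITION:** There are absolute integers $q$ and $n_0$ such that, for every $N$ and $n=n_0N$, the maps $F_j$ can be chosen with the following property. Let $M$ be a continuous martingale in $\mathbb R^{nq}$ with $M_0=0$, and let $0=\tau_0\le\dots\le\tau_N=1$ be stopping times. Suppose that

(i) distinct coordinates of $M$ have zero covariation, and their quadratic variations satisfy $\sum_e[M^e]_1\le3n$;

(ii) on $[\tau_{r-1},\tau_r]$, each $[M^e]_t$ agrees with an $\mathcal F_{\tau_{r-1}}$-measurable, continuous, nondecreasing function of $t\in[\tau_{r-1},1]$.

Then

$$E\max_s\ x(s)\cdot M_1\le n/2.$$

*Proof:* Put $\eta=1/400$, $D=7\eta^{-4}$ and $\beta=\eta^2/D$. Take $q$ and the $F_j$ from Lemma (12).

We use the following consequence of the exponential supermartingale. If $G_1,\dots,G_Q$ are terminal values of continuous martingales starting at 0, each with quadratic variation at most $V$, then

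$$E\max_iG_i\le\sqrt{2V\log Q}.\tag{14}$$

*Step 1: small variations.* Write $M=M'+M''$, where

$$dM'^{\,e}_t=1_{\{[M^e]_t\le\eta\}}\,dM^e_t.$$

For each of the $2^n$ sequences $s$, the martingale $x(s)\cdot M'$ has quadratic variation at most $\eta n$. Hence

$$E\max_s x(s)\cdot M'_1\le n\sqrt{2\eta}.\tag{15}$$

Let $\Lambda_r=\{e:[M^e]_{\tau_r}>\eta\}$. These sets increase with $r$, $\Lambda_0$ is empty, and $|\Lambda_N|\le3n/\eta$. If $e\notin\Lambda_r$, then $M''^{\,e}$ vanishes on $[0,\tau_r]$.

*Step 2: segments.* Fix a sample point and a sequence $s$. Let $R_r$ be the set of positions at which the cell of $s$ belongs to $\Lambda_r$. Let $i_r$ be the largest $i\in\{0,\dots,n\}$ maximizing $|R_r\cap[1,i]|-\eta i$. Then

$$\begin{aligned}|R_r\cap(i,i_r]|&\ge\eta(i_r-i)&&\text{for }i\le i_r,\\|R_r\cap(i_r,i]|&\le\eta(i-i_r)&&\text{for }i\ge i_r.\end{aligned}\tag{16}$$

The first inequality remains true when the set $R_r$ is enlarged to $R_{r+1}$. Hence $0=i_0\le i_1\le\dots\le i_N$. Put $i_{N+1}=n$, $S_r=(i_{r-1},i_r]$ and $\ell_r=|S_r|$.

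For $r\le N$, call $S_r$ *good* if $\ell_r\ge1/\eta$ and $\Lambda_r$ has at most $3\ell_r/\eta^2$ cells with position in $S_r$. Otherwise call it *bad*. The bad segments have total length at most

$$N/\eta+\eta^2|\Lambda_N|/3\le N/\eta+\eta n.$$

The *tail* of a good segment consists of its last $\lceil\eta\ell_r\rceil$ positions, and its *head* consists of the others. The tails have total length at most $2\eta n$.

*Step 3: few heads are possible.* Let $S_r$ be good, and regard $\Lambda_r$ and $s_1,\dots,s_{i_{r-1}}$ as given. Call a choice of signs on the head a *candidate* if it has an extension for which at least $\eta^2\ell_r$ of the cells in the tail belong to $\Lambda_r$. By the first inequality of (16), the true head is a candidate.

There are fewer than $D$ candidates. Otherwise, choose $D$ of them and one such extension for each. Their tail cells in $\Lambda_r$ form $D$ sets, each with at least $\eta^2\ell_r$ elements. Any two of the extensions first differ in the head. By Lemma (12), any two of these sets therefore share at most $\beta\ell_r$ elements. Their union has at least

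$$D\eta^2\ell_r-\tfrac12D^2\beta\ell_r=\tfrac72\,\ell_r/\eta^2$$

elements. This is impossible, since $S_r$ is good.

*Step 4: a short message.* Associate with the sample point and $s$ a *message* consisting of

- the numbers $i_1,\dots,i_N$;
- the numbers $|\Lambda_1|,\dots,|\Lambda_N|$;
- for each good segment, the rank of its head among the candidates in lexicographic order, and the number 1 for each bad segment;
- the signs of $s$ on the tails and the bad segments, in order, padded to length $\lceil3\eta n+N/\eta\rceil$.

All messages belong to a nonrandom set $\mathcal M$ with

$$|\mathcal M|\le\binom{n+N}{N}\binom{3n/\eta+N}{N}D^N\,2^{3\eta n+N/\eta+1}.$$

Each binomial coefficient is at most $(3+9n_0/\eta)^N$. Since $\log2<1$, we can fix $n_0$ so large that $\log|\mathcal M|\le3\eta n$ for every $N$.

Given the message, the signs on $S_r$ can be recovered at time $\tau_{r-1}$. Indeed, by (ii), $\Lambda_r$ belongs to an increasing family of sets known at that time, so its cardinality determines it. The earlier signs are known by induction. One can therefore decide whether $S_r$ is good, list the candidates, and take the remaining information from the message.

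Apply this procedure to an arbitrary fixed $\mu\in\mathcal M$, using the sign $+1$ whenever an instruction cannot be carried out. It produces a sequence $\hat s$ on $[1,i_N]$. Let $y^\mu_r$ be the part of $x(\hat s)$ with positions in $S_r$. This vector is $\mathcal F_{\tau_{r-1}}$-measurable. The vectors $y^\mu_r$ have disjoint supports and entries in $\{0,\pm1\}$. Consequently

$$G_\mu=\sum_{r=1}^Ny^\mu_r\cdot\big(M''_1-M''_{\tau_{r-1}}\big)$$

is the terminal value of a continuous martingale with quadratic variation at most $3n$. By (14),

$$E\max_\mu G_\mu\le n\sqrt{18\eta}.\tag{17}$$

*Step 5: conclusion.* If $\mu$ is the message associated with $s$, then

$$x(s)\cdot M''_1-G_\mu=\sum_{r=1}^{N+1}\ \sum_{j\in S_r}s_j\,M''^{\,(j,F_j(s))}_{\tau_{r-1}}.$$

A term vanishes unless $j\in R_{r-1}\cap S_r$. By the second inequality of (16), at most $\eta n$ terms remain, and they involve distinct cells. For every $s$, the sum is thus at most

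$$\sqrt{\eta n}\,\Big(\sum_e\sup_t|M''^{\,e}_t|^2\Big)^{1/2}.$$

By Doob's inequality, this has expectation at most $n\sqrt{12\eta}$. Adding (15) and (17), we obtain

$$E\max_sx(s)\cdot M_1\le(\sqrt2+\sqrt{18}+\sqrt{12})\sqrt\eta\;n\le n/2.\qquad∎$$

### B. Two Examples

**(18) PROPOSITION:** If $N\Delta(N)^2\ge4q$, there is a problem (1) in the Euclidean space $\mathbb R^{qn_0N}$ with $v_N-v\ge c\Delta(N)$. In this problem $b=0$, the noise is scalar, and $\sigma$ does not depend on $x$.

*Proof:* Write $\Delta=\Delta(N)$. By its definition, $k(\Delta/2)\ge N\Delta^2$. A maximal set of points at mutual distances greater than $\Delta/2$ is a $\Delta/2$-net, so it has at least $N\Delta^2$ points.

Fix an absolute constant $0<c_0\le1/144$ with $12qn_0c_0^2\le1$. Put

$$n=n_0N,\qquad\delta=c_0\Delta,\qquad k'=\lceil6n\delta^2\rceil+1.$$

Then $qk'\le N\Delta^2/2+2q\le N\Delta^2$. We can therefore choose points $a(i,f)\in A$ at mutual distances at least $2\delta$, where $i$ is taken modulo $k'$ and $f=1,\dots,q$.

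Divide $[1/3,2/3]$ into $n$ equal consecutive intervals $I_j$. For the cell $e=(j,f)$, put

$$\psi_e(a,t)=\big(\delta-\rho(a,a(j,f))-\operatorname{dist}(t,I_j)^{1/2}\big)^+.$$

At most one $\psi_e$ is positive at any point. Indeed, two distinct cells either have centers at distance at least $2\delta$, or have intervals separated by at least $(k'-1)/(3n)\ge2\delta^2$. Each $\psi_e$ is 1-Lipschitz for the distance in (1). Hence the data

$$b=0,\qquad\sigma=\tfrac12(\psi_e)_e,\qquad g(y)=-n^{-1/2}\max_sx(s)\cdot y\tag{19}$$

satisfy our assumptions.

Put $M=2\sqrt{3n}\,X/\delta$. For any $N$-stage control, $M$ satisfies condition (i) of Proposition (13). It also satisfies (ii), because the program fixes the growth of each quadratic variation until the next correction. Thus $E\max_sx(s)\cdot M_1\le n/2$.

Now consider the following unrestricted control. Let $s_j$ be the sign of the increment of $W$ over $I_j$. On $I_j$, use the action $a(j,F_j(s))$, which depends only on earlier signs. Outside $[1/3,2/3]$, use a fixed action.

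The interval $I_j$ contributes to $x(s)\cdot M_1$ the absolute value of a standard normal variable. The noise outside $[1/3,2/3]$ is independent of $s$, and its contribution has mean zero. Hence $E\,x(s)\cdot M_1=n\sqrt{2/\pi}$, and

$$v_N-v\ge\frac{\delta}{2\sqrt3}\Big(\sqrt{2/\pi}-\frac12\Big)\ge\frac\delta{12}.\qquad∎$$

The second example is elementary. It covers action sets with few points.

**(20) PROPOSITION:** For every $A$ and $N$, there is a problem (1) in $\mathbb R^2$, with constant $\sigma$, such that $v_N-v\ge cN^{-1/2}$.

*Proof:* Let $a_0$ be an endpoint of a diameter of $A$, and put $\chi(a)=\rho(a,a_0)-1/2$. Then $|\chi|\le1/2$, and both values $\pm1/2$ are attained. For an integer $n$ to be chosen, let $\delta=n^{-1/2}$ and $\varphi(y)=\delta\sin(y/\delta)$. Take

$$dX^{(1)}=dW,\qquad dX^{(2)}=\chi(u)\varphi(X^{(1)})\,dt,\qquad g(x)=x^{(2)}.$$

The cost of a control exceeds $v$ by

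$$E\int_0^1\Big(\tfrac12|\varphi(W_t)|+\chi(u_t)\varphi(W_t)\Big)dt.$$

The integrand is nonnegative. It is at least $\delta/4$ on the event that $|\varphi(W_t)|\ge\delta/2$ and $\chi(u_t)\varphi(W_t)\ge0$.

Divide $[0,1]$ into $n$ equal intervals. Let $t$ lie in the second half of the interval beginning at $t_0$. The variable $(W_t-W_{t_0})/\delta$ is normal, independent of $\mathcal F_{t_0}$, and has variance between $1/2$ and 1. If $u_t$ is replaced by the action prescribed by the program in force at $t_0$, the above event thus has probability at least an absolute constant $p_0>0$.

The two actions agree unless a correction occurs in the interval, and at most $N$ intervals contain a correction. With $n=\lceil2N/p_0\rceil$, the excess cost is at least

$$\frac\delta4\cdot\frac1{2n}\,(np_0-N)\ge\frac{p_0\delta}{16}.\qquad∎$$

### C. The Price of N Corrective Actions

**(21) THEOREM:** There are absolute constants $c,C>0$ such that, for every compact action set $A$ of diameter 1 and every $N\ge1$,

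$$c\,\Delta(N)\le\sup\,(v_N-v)\le\sup\,(\bar v_N-v)\le C\,\Delta(N).$$

The suprema are over all problems in Hilbert space satisfying the assumptions of (1). The lower bound already holds for Euclidean spaces of dimension at most $CN$. The upper bound holds in every separable Banach space of martingale type 2, with $C$ depending only on $K$.

*Proof:* The upper bound is Corollary (11). If $N\Delta(N)^2\ge4q$, the lower bound is Proposition (18). Otherwise $\Delta(N)\le2\sqrt{q/N}$, and Proposition (20) applies. ∎

The examples depend on $N$. In infinite dimension, however, the order cannot be improved even if the constant is allowed to depend on the problem.

**(22) Corollary:** Let $A$ be infinite, and let $\kappa_N\to0$. There is a single problem (1) in $\ell_2$ such that $v_N-v\ge\kappa_N\Delta(N)$ for infinitely many $N$.

*Proof:* Since $A$ is infinite, $N\Delta(N)^2=\inf_\delta\max\{N\delta^2,k(\delta)\}$ tends to infinity. Choose $N_1<N_2<\cdots$ so that Proposition (18) applies and $\kappa_{N_i}\le c\,8^{-i}$, with its constant $c$.

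Let $\sigma_i,g_i$ be the data (19) for $N_i$. Each $\sigma_i$ vanishes near $t=0$ and $t=1$, and we extend it by zero. On the orthogonal sum of the state spaces, take

$$\sigma(a,t)=\big(2^{-i}\sigma_i(a,2^it-1)\big)_{i\ge1},\qquad g(y)=\sum_i2^{-i}g_i(y_i).$$

These data satisfy the assumptions of (1). The components evolve on disjoint time intervals and do not interact, so $v$ is the sum of their optimal values. An $N$-stage control restricts to an $N$-stage control on each of these intervals. By Brownian scaling and the positive homogeneity of $g_i$,

$$v_{N_i}-v\ge2^{-5i/2}c\,\Delta(N_i)\ge\kappa_{N_i}\Delta(N_i).\qquad∎$$

## 4. PARTIAL OBSERVATION AND SPECIAL CASES

### A. The Partially Observed Problem

We use the reference probability formulation. Let $W=(V,O)$ be a Brownian motion, $\theta$ an unobserved random parameter, and $U$ the controller's source of randomization. These three are independent. The problem is

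$$\begin{aligned}&\text{Find}&&\inf\,E\big[L_1\,g(z,\theta,X_1)\big]\\&\text{subject to}&&dX_t=b(\theta,u_t,t,X_t)\,dt+\sigma(\theta,u_t,t,X_t)\,dV_t,&&X_0=x_0(\theta),\\&&&dL_t=L_t\,\gamma(\theta,u_t,t,X_t)\cdot dO_t,&&L_0=1,\end{aligned}\tag{23}$$

where

- $u$ is an $A$-valued control for the filtration of $(U,O)$.
- The terminal decision $z$ takes its values in a given measurable space, and is a function of $U$ and of $O$ on $[0,1]$.
- All data are jointly measurable. For each $\theta$, the functions $b$, $\sigma$ and $\gamma$ satisfy the boundedness and Lipschitz conditions of (1).
- $|g|\le1$, and $g$ is 1-Lipschitz in $x$.

Under the probability with density $L_1$, the observation satisfies $dO=\gamma\,dt+d\widetilde W$ for a Brownian motion $\widetilde W$. The control thus acts on the sensor as well as on the system. Define $v$, $v_N$ and $\bar v_N$ as before, using the filtration of $(U,O)$. At each correction the controller has the whole record of past observations.

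**(24) THEOREM:** Every problem (23) satisfies $\bar v_N-v\le C\Delta(N)$. Conversely, suppose that $N\Delta(N)^2\ge4q$, as is the case for all large $N$ when $A$ is infinite. Then there is a problem (23) with a scalar observation for which $v_N-v\ge c\Delta(N)$.

*Proof:* Adjoin $\log L$ to the state. Its coefficients $-|\gamma|^2/2$ and $\gamma$ are bounded and Lipschitz, so the estimates of Section 2 apply for each fixed $\theta$.

Take an admissible pair $(u,z)$, and $\delta$ with $k(\delta)\le N$. The first two steps in the proof of Lemma (5) keep the probability space and the filtration. They give a slot control $\alpha$ depending only on $(U,O)$, and move the enlarged terminal state by at most $C\delta$ in $L^2$. We keep $z$ unchanged.

Apply the two readings to $\alpha$. They do not involve $\theta$. Since $\alpha$ uses only the observed coordinates of $W$, the resulting step control uses only the observed coordinates of $B$. The decision $z$ is a function of $U$ and of those coordinates of $B$ on $[0,2]$. The increments of $B$ after time 1 are independent of $\theta$, $U$ and $B$ on $[0,1]$, so they can be counted as additional randomization. The same $z$ is therefore admissible with the step control.

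Let $(X,L)$ and $(Y,L')$ be the two states. We have $EL_1^2\le e$ and $EL_1'^{\,2}\le e$. Moreover,

$$|L_1g(z,\theta,X_1)-L'_1g(z,\theta,Y_1)|\le(L_1+L'_1)\big(|X_1-Y_1|+|\log L_1-\log L'_1|\big).$$

The same inequality applies to the passage from $u$ to $\alpha$. By Proposition (8) and the Cauchy–Schwarz inequality, the cost increases by at most $C(\delta+\sqrt{k(\delta)/N})$. This proves the upper bound.

For the lower bound, take $n$, $\delta$ and the function $\sigma(a,t)$ from (19). No state $X$ is needed. Let $\theta$ be uniform on $\{\pm1\}^{nq}$, let $z$ range over $\{\pm1\}^n$, and put

$$\gamma=\theta\cdot\sigma(a,t),\qquad g(z,\theta)=-\sin\big(\theta\cdot x(z)/\sqrt n\big).$$

At most one coordinate of $\sigma$ is nonzero at any point. Hence $\gamma$ is 1-Lipschitz and $|\gamma|\le\delta/2$. With $\Xi=\int_0^1\sigma(u_t,t)\,dO_t$,

$$L_1=1+\theta\cdot\Xi+\int_0^1(L_t-1)\,\gamma\,dO_t.$$

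The last term has second moment at most $(\delta^2/4)(e^{\delta^2/4}-1)\le\delta^4$. Under the reference probability, $\theta$ is independent of $(\Xi,z)$. Averaging over $\theta$ gives

$$\Big|E[L_1g]+\lambda\,n^{-1/2}E\,x(z)\cdot\Xi\Big|\le\delta^2,\qquad\lambda=\sqrt n\,\sin(n^{-1/2})\cos^{n-1}(n^{-1/2})\ge\tfrac13.$$

Now $\Xi$ is the terminal state of Proposition (18), with $O$ in place of $W$. Take the unrestricted control constructed there, with $z=s$. Its value of $n^{-1/2}E\,x(z)\cdot\Xi$ exceeds that of every $N$-stage pair by at least $\delta/12$. Since $\delta\le1/144$,

$$v_N-v\ge\delta/36-2\delta^2\ge\delta/72.\qquad∎$$

### B. Special Cases

**(25) Application to finitely many actions:** If $A$ consists of $k\ge2$ points at mutual distance 1, then $\Delta(N)=\min\{1,\sqrt{k/N}\}$. For example, under the assumptions of (23), selecting among $k$ sensors at $N$ equally spaced times costs at most $C\sqrt{k/N}$ more than switching among them continuously.

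**(26) Application to $m$-dimensional actions:** If $A\subset\mathbb R^m$ has nonempty interior, then $k(\delta)$ is of order $\delta^{-m}$, and $\Delta(N)$ is of order $N^{-1/(m+2)}$.

For $m=1$ and Lipschitz dependence on the action, this improves the order 1/4 of [3] even in finite dimension. For $m\ge3$, Corollary (22) shows that the order 1/4 is false in $\ell_2$. More generally, Theorem (21) shows that any bound $C_dN^{-a}$ valid for all problems (1) in $\mathbb R^d$ requires $C_d$ to be at least of order $d^{\,a-1/(m+2)}$.

These conclusions concern the class (1), which allows the same 1/2-Hölder dependence on time as [3]. The example (19) makes use of that dependence.

**(27) Application to uncontrolled noise:** In the control model of [13], the control does not act on the noise. Suppose accordingly that $\sigma$ in (1) does not depend on $a$.

For any control $\alpha$, put $u_t=\alpha_{t-h}$, with a fixed action on $[0,h)$. This is an $N$-stage control with equally spaced corrections. Let $X$ and $Y$ be the states of $\alpha$ and $u$, driven by the same noise. Compare the drift of $Y$ at time $t$ with that of $X$ at time $t-h$, and compare their noise coefficients at equal times. Then (2) gives

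$$E|Y_t-X_t|^2\le Ch+C\int_0^tE|Y_s-X_s|^2\,ds.$$

Hence $v_N-v\le CN^{-1/2}$ for every $A$, and Proposition (20) shows that this order is sharp. Under full observation, the size of the action set therefore affects the worst-case price only when the control acts on the noise.
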